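# Simpler Proofs for Differentially Private Contrastive Learning via Noisy Inclusion Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) contrastive learning trains encoders on sensitive data with a loss that couples different records. DP-GCL, due to Li, Gong, Lin, Wang, and Xiao, controls this coupling by computing and clipping the loss gradient in disjoint random groups. Its end-to-end privacy theorem was proved by chaining a sensitivity bound, a sampled-Gaussian reduction, a convexity argument, adaptive composition, and a conversion theorem.

We give a direct proof with the same constants. One explicit formula generates the whole training transcript from independent noisy copies of one record's inclusion bits. The Rényi guarantee then follows from Jensen's inequality, and the $(\epsilon,\delta)$ guarantee from a tangent line. No privacy theorem is invoked.

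We also simplify the proof of the accompanying convergence theorem by removing its random denominators. This improves the dependence on the temperature $\tau$ from $e^{2/\tau}/\tau$ to $e^{1/\tau}/\tau$.

## 1. Introduction

Contrastive learning trains an encoder to recognize each record's positive partner among the other records of a batch. When the records are sensitive, differential privacy [2] limits what the encoder reveals about any one of them. The per-sample clipping of DP-SGD [3] is a poor fit here, since one record enters the loss of every other. Li et al. [1] address this with DP-GCL, which uses one random partition both for comparing records and for clipping gradients.

Their main theorem [1, Theorem 3.5] states that DP-GCL has the privacy accounting of DP-SGD, whatever the number of groups. Its proof handles the sources of randomness one at a time and imports three results [4], [5], [6]. Their other principal result [1, Theorem 3.3] bounds the convergence of training. Its proof conditions on the size of a group, analyzes a ratio under sampling without replacement, and then averages over the size.

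Both proofs become simpler when written in terms of *inclusion bits*, the independent indicators of which records are sampled. For privacy, we move part of the Gaussian noise onto the bit of the differing record, using a covariance identity that appears in Smith and Thakurta [7]. For convergence, we express the gradient error through weighted sums of centered bits, using an identity from importance sampling [8].

**Contributions.**

- We prove the end-to-end privacy theorem at full strength, including augmentation, without a subsampling, composition, or conversion theorem (Theorem 3.4).
- We prove the convergence theorem under its original assumptions, with a smaller constant and without conditioning on the group size (Theorem 3.2).

## 2. Background

### 2.1. Differential Privacy

Two datasets are *adjacent* if one is the other plus a single record. Let $P$ and $P'$ be an algorithm's output laws on adjacent datasets, taken in either order. The algorithm is $(\epsilon,\delta)$-DP if $P'(O)\le e^\epsilon P(O)+\delta$ for all such pairs and all events $O$. For $\alpha>1$, it is $(\alpha,\rho)$-RDP [5] if all such pairs satisfy

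$$D_\alpha(P'\|P):=\frac1{\alpha-1}\log\mathbb E_P\Bigl[\Bigl(\frac{dP'}{dP}\Bigr)^{\alpha}\Bigr]\le\rho .$$

For $\sigma>0$, write $\mu_q=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)$ for the law of a Bernoulli($q$) bit plus Gaussian noise, and set

$$\varepsilon_{\rm SGM}(\alpha;q,\sigma)=\max\{D_\alpha(\mu_0\|\mu_q),\,D_\alpha(\mu_q\|\mu_0)\}.$$

### 2.2. DP Contrastive Learning

A dataset $\mathcal D$ contains $N$ positive pairs $(x_i,x_i^+)$, each of which is one record. Under parameters $\theta\in\mathbb R^d$, let $s_{ij}\in[-1,1]$ be the cosine similarity between the embeddings of $x_i$ and $x_j^+$. For a set of records $\mathcal A\ni i$, define

$$\ell_i(\mathcal A)=-\log\frac{e^{s_{ii}/\tau}}{\sum_{j\in\mathcal A}e^{s_{ij}/\tau}},\qquad F(\theta)=\frac1N\sum_{i=1}^N\ell_i(\mathcal D).$$

Norms are Euclidean, and gradients are taken in $\theta$.

**DP-GCL.** At each iteration $t=0,\dots,T-1$, every record independently receives a Bernoulli($q$) inclusion bit, a uniform mark in $\{1,\dots,K\}$, and an augmentation seed. The group $\mathcal G_k$ consists of the included records with mark $k$. Its loss is $\mathcal L_k=\sum_{i\in\mathcal G_k}\ell_i(\mathcal G_k)$. The algorithm computes

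$$Y_t=\sum_{k=1}^K\operatorname{Clip}_C\bigl(\nabla\mathcal L_k(\theta_t)\bigr)+\xi_t,\qquad \xi_t\sim\mathcal N(0,4C^2\sigma^2\mathbb I_d),$$

where $\operatorname{Clip}_C(g)=g/\max\{1,\|g\|/C\}$, and passes $Y_t/K$ to the optimizer. The expected batch and group sizes are $\hat B=qN$ and $S=\hat B/K$.

**Intra-Group Sample Augmentation (ISA).** With ISA, the denominator of $\ell_i(\mathcal G_k)$ also includes $N_a$ augmented views of each other member of $\mathcal G_k$. With or without ISA, $\mathcal L_k$ depends only on $\theta_t$ and on the records and seeds in $\mathcal G_k$.

### 2.3. Threat Model

The adversary may see the entire transcript $Y=(\theta_0,Y_0,\dots,Y_{T-1})$. The initialization $\theta_0$ does not depend on the data, and $\theta_t$ is a fixed function of $\theta_0,Y_0,\dots,Y_{t-1}$. This covers SGD, Adam, and LARS. The bits, marks, seeds, and noise are not released.

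## 3. Methodology

This section states the results and explains the ideas. Appendix A contains the complete proofs.

### 3.1. Motivation

Two obstacles account for most of the work in the existing proofs.

**C.1: Removing random denominators.** The per-record gradient of a group divides by the group size and by a sampled softmax normalizer. When clipping is active, only the direction of this gradient matters, so we can replace the group size by its mean $S$. An exact identity then removes the normalizer.

**C.2: Treating all randomness at once.** Gradients depend on the other sampled records, the grouping, and all earlier updates. Bounding a divergence at each iteration requires a separate argument to carry the bound through each dependence. We instead put them all inside one map that is shared by the two adjacent datasets.

### 3.2. Convergence Analysis

As in [1], this subsection concerns training without ISA.

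**Lemma 3.1 (Group-Gradient Error).** *Fix $\theta$ with $\|\nabla s_{ij}\|\le G$ for all $i,j$. Then every group satisfies*

$$\mathbb E\,\bigl\|\nabla\mathcal L_k/S-\nabla F\bigr\|\le\frac{\gamma}{\sqrt S},\qquad\gamma=\frac{5Ge^{1/\tau}}{\tau}.$$

The proof reduces the error to sums of independent variables and computes their second moments. Empty groups need no separate treatment. The descent argument of [1], which we include in Appendix A.1, then gives the following.

**Theorem 3.2 (Convergence).** *Let $F$ be $L$-smooth with $F\ge F^\star$, and put $F_0=F(\theta_0)-F^\star$. Suppose that at every iterate $\|\nabla s_{ij}\|\le G$ and each nonzero group gradient is clipped to norm $C$. For a suitable $\lambda$, the iterates $\theta_{t+1}=\theta_t-\lambda Y_t/K$ obey*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|\le\sqrt{\frac{2LF_0}{T}\Bigl(1+\frac{4\sigma^2d}{K^2}\Bigr)}+2\gamma\sqrt{\frac K{\hat B}}.$$

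The same inequality is proved in [1] with $\bigl(2\sqrt{10}\,e^{2/\tau}+2\sqrt2+\sqrt{2/e}\bigr)G/\tau$ in place of $\gamma$. Our constant is smaller for every $\tau>0$.

### 3.3. Privacy Analysis

To address C.2, we show that training can be reproduced from $T$ independent scalars.

**Lemma 3.3 (Simulation from Noisy Bits).** *Let $\mathcal D'=\mathcal D\cup\{x^*\}$. There are a random element $\omega$ and a map $\Phi$ such that, for $Z\in\mathbb R^T$ independent of $\omega$, the variable $\Phi(Z,\omega)$ is distributed as*

- *the transcript on $\mathcal D$ if $Z\sim\mu_0^{\otimes T}$;*
- *the transcript on $\mathcal D'$ if $Z\sim\mu_q^{\otimes T}$.*

Including $x^*$ shifts the clipped sum by a vector $2Cv$ with $\|v\|\le1$. The simulator multiplies this shift by the noisy bit $Z_t$ instead of the true bit. This supplies part of the required Gaussian noise, and the simulator adds the rest.

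**Theorem 3.4 (End-to-End Privacy; Theorem 3.5 of [1]).** *For every $K\ge1$, $N_a\ge0$, and $\alpha>1$, the transcript of DP-GCL and its final encoder are $\bigl(\alpha,T\varepsilon_{\rm SGM}(\alpha;q,\sigma)\bigr)$-RDP. For every $\delta\in(0,1)$, they are also $(\epsilon_\delta,\delta)$-DP, where*

$$\epsilon_\delta=\inf_{\alpha>1}\Bigl\{T\varepsilon_{\rm SGM}(\alpha;q,\sigma)+\frac{\log(1/\delta)-\log\alpha}{\alpha-1}+\log\frac{\alpha-1}{\alpha}\Bigr\}.\tag{1}$$

By Lemma 3.3, the two executions differ only in the law of $Z$. Its likelihood ratio is a product of $T$ independent factors, and both claims follow from the $\alpha$-th moment of that product.

## 4. Comparison with Existing Proofs

Table 1 lists the steps of the privacy proof in [1], including those inside the reduction that it cites.

*Table 1: Steps in the proof of end-to-end privacy.*

| Task | Proof in [1] | This proof |
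|---|---|---|
| Bound one record's effect | Triangle inequality, by cases | Triangle inequality |
| Average over the other records | Quasi-convexity, inside [4, Theorem 4] | No separate step |
| Pass from $\mathbb R^d$ to $\mathbb R$ | Translation, rotation, and additivity, inside [4] | Equation (2) |
| Handle shifts shorter than $2C$ | Rescaling and data processing, inside [4] | Equation (2) |
| Average over marks and seeds | Joint convexity | No separate step |
| Combine iterations and release the encoder | Adaptive composition and post-processing [5] | Independence and one use of Jensen's inequality |
| Obtain $(\epsilon,\delta)$-DP | [6, Theorem 21] | A tangent line, as in [9] |

Another known route to such guarantees uses dominating pairs [10]. In Ganesh's treatment of DP-SGD [11], it needs quasi-convexity, a vector-to-scalar lemma from [12], and the composition theorem of [10]. The RDP claim would also require passing from hockey-stick to Rényi divergences. Our proof uses none of these results.

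For convergence, we no longer need sampling without replacement, a lower bound on the sampled normalizer, an inverse moment of the binomial distribution, or an estimate of the probability of an empty group.

## 5. Discussion and Limitations

**Other accountants.** Lemma 3.3 is an equality of laws. It therefore bounds every divergence that satisfies data processing by its value on $\mu_q^{\otimes T}$ and $\mu_0^{\otimes T}$. This also justifies the tighter numerical accounting mentioned in [1].

**Scope.** The privacy bound is unchanged, and our contribution to it is the proof. The simulation relies on Gaussian noise and on marks that do not depend on the data. The convergence bound keeps the assumptions of [1] and remains exponential in $1/\tau$, so it is not numerically informative at small temperatures.

## 6. Related Work

### 6.1. Privacy by Simulation

Kairouz et al. [14] analyze composition by viewing mechanisms as post-processings of a canonical pair of distributions. Feldman and Shenfeld [13] build such a map recursively for sampled adaptive algorithms. They first apply quasi-convexity and obtain the individual steps from a general existence theorem.

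The closest construction to ours is that of Smith and Thakurta [7]. They add noise of covariance $\mathbb I-vv^\top$ to simulate many rounds of Gaussian queries from one scalar, without subsampling. We apply their identity within a round, to a noisy inclusion bit and a random, history-dependent $v$. The final tangent-line step is a form of the conversion argument of Canonne et al. [9, Proposition 12].

### 6.2. Mini-batch Contrastive Gradients

Yuan et al. [15] study the error that small batches cause in contrastive optimization. Chen et al. [16] interpret the InfoNCE gradient as a self-normalized importance sampling estimator. Equation (4) is the standard identity for such estimators, used for independent draws by Agapiou et al. [8, Theorem 2.1]. We adapt it to a Poisson sample that contains the anchor record. Dividing by the expected sample size is the Horvitz–Thompson device [17]. The descent step follows [1] and is of a standard type for normalized SGD [18].

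## 7. Conclusion

Both guarantees of DP-GCL follow from short calculations with inclusion bits. The transcript is an explicit randomized function of one record's noisy bits, which gives privacy. The group-gradient error is controlled by weighted sums of centered bits, which gives convergence with a better constant.

## Appendix A. Proofs

**Proof of Lemma 3.3.** Let $\omega$ consist of $\theta_0$, all bits, marks, and seeds for $\mathcal D'$ *except the inclusion bits of $x^*$*, and independent vectors $W_t\sim\mathcal N(0,\sigma^2\mathbb I_d)$.

The map $\Phi$ first outputs $\theta_0$. At iteration $t$, it computes $\theta_t$ from its earlier outputs. It then uses $\omega$ to compute the clipped sum $f$ with $x^*$ left out and the clipped sum $f+2Cv$ with $x^*$ included. These sums differ in at most one term, and both versions of that term have norm at most $C$. Hence $\|v\|\le1$ and $\mathbb I_d-vv^\top$ is positive semidefinite. The map outputs

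$$Y_t=f+2C\Bigl(Z_tv+(\mathbb I_d-vv^\top)^{1/2}W_t\Bigr).\tag{2}$$

Write $Z_t=\beta_t+\zeta_t$ with all summands independent and $\zeta_t\sim\mathcal N(0,\sigma^2)$. Here $\beta_t=0$ under $\mu_0$, and $\beta_t\sim\mathrm{Bernoulli}(q)$ under $\mu_q$. Condition on the earlier iterations, on $\beta_t$, and on the current bits, marks, and seeds. Then $Y_t$ is Gaussian with mean $f+2C\beta_tv$ and covariance

$$4C^2\sigma^2\bigl(vv^\top+\mathbb I_d-vv^\top\bigr)=4C^2\sigma^2\mathbb I_d.$$

This is exactly an iteration of DP-GCL in which $\beta_t$ is the inclusion bit of $x^*$. The lemma follows by induction on $t$. ∎

**Proof of Theorem 3.4.** Let $(\nu,\nu')$ be $(\mu_0,\mu_q)$ or $(\mu_q,\mu_0)$, and let $(P,P')$ be the corresponding transcript laws. Draw $Z\sim\nu^{\otimes T}$ and put

$$Y=\Phi(Z,\omega),\qquad R=\prod_{t<T}\frac{d\nu'}{d\nu}(Z_t),\qquad\rho=T\varepsilon_{\rm SGM}(\alpha;q,\sigma).$$

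By Lemma 3.3 and independence, $Y\sim P$ and

$$P'(O)=\mathbb E\bigl[R\,\mathbf 1\{Y\in O\}\bigr],\qquad\mathbb E R^\alpha=e^{(\alpha-1)TD_\alpha(\nu'\|\nu)}\le e^{(\alpha-1)\rho}.\tag{3}$$

The first identity says that $\frac{dP'}{dP}(Y)=\mathbb E[R\mid Y]$. By Jensen's inequality, the $\alpha$-th moment of this variable is at most $\mathbb ER^\alpha$. Thus $D_\alpha(P'\|P)\le\rho$.

Next, $x^\alpha$ lies above its tangent at any $a>0$, which rearranges to

$$R\le\frac{\alpha-1}{\alpha}\,a+\frac{R^\alpha}{\alpha a^{\alpha-1}}.$$

Substituting this into (3) with $a=e^{\rho}(\alpha\delta)^{-1/(\alpha-1)}$ gives

$$P'(O)\le\frac{\alpha-1}{\alpha}\,a\,P(O)+\delta.$$

The logarithm of $\frac{\alpha-1}{\alpha}a$ is the expression in braces in (1). Taking the infimum over $\alpha$ for each fixed $O$ proves $(\epsilon_\delta,\delta)$-DP. The same argument applies with $Y$ replaced by any function of $Y$, including the final encoder. ∎

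### A.1. Analysis of Convergence

**Proof of Lemma 3.1.** The indicators $b_j=\mathbf 1\{j\in\mathcal G_k\}$ are independent Bernoulli variables with mean $p=q/K=S/N$. Hence the variables $\eta_j=b_j/p-1$ are independent and centered, with variance at most $1/p$. Define

$$\pi_{ij}=\frac{e^{s_{ij}/\tau}}{\sum_{l=1}^Ne^{s_{il}/\tau}},\qquad\phi_i=\sum_j\pi_{ij}\nabla s_{ij},\qquad\hat\phi_i=\frac{\sum_jb_j\pi_{ij}\nabla s_{ij}}{\sum_jb_j\pi_{ij}}\quad(i\in\mathcal G_k).$$

Both $\phi_i$ and $\hat\phi_i$ have norm at most $G$. Since $|s_{ij}|\le1$, we have $\pi_{ij}/p\le\kappa:=e^{2/\tau}/S$.

The definition of $\hat\phi_i$ gives $\sum_jb_j\pi_{ij}(\nabla s_{ij}-\hat\phi_i)=0$. Together with $\sum_j\pi_{ij}=1$, this yields

$$\hat\phi_i-\phi_i=\sum_j\eta_j\pi_{ij}\nabla s_{ij}-\hat\phi_i\sum_j\eta_j\pi_{ij}.\tag{4}$$

Conditioning on $b_i=1$ fixes $\eta_i=1/p-1$ and leaves the other $\eta_j$ independent and centered. For deterministic vectors or scalars $c_j$ of norm at most $A$, we therefore have

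$$\mathbb E\Bigl[\bigl\|\textstyle\sum_j\eta_j\pi_{ij}c_j\bigr\|^2\Bigm|b_i=1\Bigr]\le A^2\Bigl(\dfrac{\pi_{ii}^2}{p^2}+\displaystyle\sum_{j\ne i}\frac{\pi_{ij}^2}{p}\Bigr)\le A^2(\kappa^2+\kappa).$$

Apply this to both sums in (4). Since also $\|\hat\phi_i-\phi_i\|\le2G$,

$$\mathbb E\bigl[\|\hat\phi_i-\phi_i\|\bigm|b_i=1\bigr]\le2G\min\bigl\{1,\sqrt{\kappa^2+\kappa}\bigr\}\le2G\sqrt{2\kappa}.\tag{5}$$

Differentiating the loss gives $\nabla\ell_i(\mathcal D)=(\phi_i-\nabla s_{ii})/\tau$ and $\nabla\ell_i(\mathcal G_k)=(\hat\phi_i-\nabla s_{ii})/\tau$. Therefore

$$\frac{\nabla\mathcal L_k}{S}-\nabla F=\frac1N\sum_i\eta_i\nabla\ell_i(\mathcal D)+\frac1{\tau S}\sum_{i\in\mathcal G_k}(\hat\phi_i-\phi_i).$$

The first term has second moment at most $(2G/\tau)^2/S$, because $\|\nabla\ell_i(\mathcal D)\|\le2G/\tau$. By (5) and $\sum_i\Pr[b_i=1]=S$, the second has expected norm at most $2G\sqrt{2\kappa}/\tau$. The expected norm of their sum is thus at most

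$$\frac{(2+2\sqrt2\,e^{1/\tau})\,G}{\tau\sqrt S}\le\frac{\gamma}{\sqrt S}.\qquad∎$$

**Proof of Theorem 3.2.** Condition on $\theta_t$. Put $g=\nabla F(\theta_t)$, $w_k=\nabla\mathcal L_k/S$, and $n_k=\operatorname{Clip}_C(\nabla\mathcal L_k)/C$. The clipping assumption gives $\|n_k\|\le1$ and $\langle w_k,n_k\rangle=\|w_k\|$, also when $w_k=0$. Hence

$$\langle g,n_k\rangle\ge\|w_k\|-\|w_k-g\|\ge\|g\|-2\|w_k-g\|.$$

Let $V=1+4\sigma^2d/K^2$. Since $Y_t=C\sum_kn_k+\xi_t$ with independent centered noise, $\mathbb E[\|Y_t/K\|^2\mid\theta_t]\le C^2V$. Smoothness and Lemma 3.1 now give

$$\mathbb E[F(\theta_{t+1})\mid\theta_t]\le F(\theta_t)-\lambda C\Bigl(\|g\|-\frac{2\gamma}{\sqrt S}\Bigr)+\frac{L\lambda^2C^2V}{2}.$$

Taking expectations and summing over $t$ yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|\le\frac{F_0}{\lambda CT}+\frac{L\lambda CV}{2}+\frac{2\gamma}{\sqrt S}.$$

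If $LF_0>0$, choose $\lambda=C^{-1}\sqrt{2F_0/(LTV)}$ and substitute $S=\hat B/K$. If $LF_0=0$, then $\nabla F(\theta_0)=0$ and $\lambda=0$ suffices. ∎
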